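\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ud}{\,\mathrm{d}}
\newcommand{\sd}{\mathbin{\triangle}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\title{Stability and minimax rates for statistical estimation of the free boundary in partial transport}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Unbalanced optimal transport with a total variation penalty, or optimal partial transport, splits the source along a free boundary into an active region, which is transported, and a set of outliers, which is discarded. We determine, up to logarithmic factors, the minimax rate for estimating the active region from $n$ samples in every dimension $d\geq 2$. For a source with bounded density and an arbitrary target, the rate is $n^{-2/(d+4)}$ if $d\leq 4$ and $n^{-1/d}$ if $d\geq 4$. For densities bounded above and below on convex domains, it is $n^{-1/d}$. The plug-in estimator attains both rates, and the lower bounds hold even for the proportion of outliers with a known source. We also prove that, at any pair of bounded densities, the active region is Lipschitz with respect to the L\'evy--Prokhorov distance between the marginals, although the potentials need not be continuous. The upper bounds use no strong convexity, either of the entropy or of the potentials.
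\end{abstract}

\section{Introduction}

Unbalanced optimal transport (UOT) replaces the marginal constraints of optimal transport (OT) by penalties built on an entropy function $\varphi$ \citep{CPSV}. A main statistical motivation is that it can discard outliers. The variant that makes an actual selection is the total variation penalty, which is equivalent to optimal partial transport. It is used for outlier removal \citep{Muk}, robust distances \citep{NGC} and positive-unlabeled learning \citep{CAG}. For separated measures, \citet{CM} showed that the source is transported entirely on an \emph{active region} and not at all outside of it. The regularity of the \emph{free boundary} of this region has been studied in depth \citep{CM,Fig,CLW}, as has its motion when the transported mass varies \citep{DK}. In applications the marginals are only known through samples, and one wants to know whether the right points are discarded.

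The statistical theory of transport does not yet answer this question. Rates for balanced maps were obtained by \citet{HR} and \citet{DNP}, and rates for balanced potentials by \citet{GMS}. In the unbalanced case, \citet{VV22} observed that the semi-dual controls the potentials in $L^2$ when the conjugate entropy $\varphi^*$ is locally strongly convex. For strongly convex potentials in a class with metric entropy $\epsilon^{-\alpha}$, they obtained squared errors of order $n^{-1/\alpha}$ if $\alpha>2$ and, by localization, $n^{-2/(2+\alpha)}$ if $\alpha<2$. This line was continued by \citet{VV23} and by \citet{PII}, who treat the Kullback--Leibler penalty. For the total variation, $\varphi^*$ is piecewise affine, so it is neither strongly convex nor differentiable, and these results say nothing about the active region. For partial transport itself, consistency of trimmed plans is known \citep{ABCM}, as are rates for the cost \citep{BM}. We are not aware of an earlier rate of estimation for the active region, or of a quantitative stability estimate for it under general perturbations of the marginals.

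In this note we provide both. The error is the source mass of the misclassified set. We first show that, at a pair of bounded densities, it is at most a constant times the L\'evy--Prokhorov distance between the marginals (Theorem~\ref{thm:stab}). We then find the minimax rates, up to logarithms (Theorem~\ref{thm:upper}, Corollary~\ref{cor:reg} and Theorem~\ref{thm:minimax}):
\begin{center}
\begin{tabular}{lccc}
\hline
 & $d=2$ & $d=3$ & $d\geq 4$\\
\hline
bounded source density, arbitrary target & $n^{-1/3}$ & $n^{-2/7}$ & $n^{-1/d}$\\
densities bounded above and below, convex domains & $n^{-1/2}$ & $n^{-1/3}$ & $n^{-1/d}$\\
\hline
\end{tabular}
\end{center}
They are attained by solving the empirical problem, with no smoothing. The lower bounds hold for a single number, the transported mass. This number is therefore as hard to estimate as the whole free boundary, and much harder than the quadratic transport cost, which can be estimated at rate $n^{-2/d}$ when $d\geq5$ \citep{CRLVP}.

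The potentials cannot be estimated uniformly in our generic setting, so we cannot localize around them. Instead we clip the difference of two potentials at a small height, which the order structure of the problem permits. This is a quantitative form of the mechanism behind the $L^1$-contraction principle of \citet{JKT}. The lower bounds use priors with matching moments \citep{LNS,CL}, a method applied to transport costs by \citet{NWR}. The new part is the construction of two families of transport problems in which undetectable microscopic features add up to a displacement of the free boundary.

\paragraph{Assumptions and notations}
Throughout, $d\geq2$, and $X,Y$ are compact subsets of the ball $B_R\subset\R^d$. Sources $\mu,\mu'$ are probability measures on $X$, and targets $\nu,\nu'$ are probability measures on $Y$. We write $q(x)=|x|^2/2$, $c(x,y)=q(x-y)$, $\langle f,\mu\rangle=\int f\ud\mu$ and $t_\pm=\max(\pm t,0)$. The notation $\mu\leq M$ means that $\mu$ has a Lebesgue density bounded by $M$. The L\'evy--Prokhorov distance $d_P(\mu,\mu')$ is the infimum of the $\epsilon>0$ for which some coupling $(Z,Z')$ of $\mu,\mu'$ satisfies $\mathbb{P}(|Z-Z'|>\epsilon)\leq\epsilon$. It is bounded by the total variation distance, by $W_\infty$, and by $W_p^{p/(p+1)}$. Unless stated otherwise, constants $C$ and those hidden in $\lesssim$ and $\asymp$ depend only on $d,R,M$ and on the parameters $\lambda,D$ introduced below.

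\section{Optimal Partial Transport}

This section recalls the primal and semi-dual problems, defines the active region, and proves the stability estimates.

\begin{definition}[Partial transport]
Let $\lambda>0$. A plan is a nonnegative measure $\gamma$ on $X\times Y$ with marginals $r\mu$ and $s\nu$, where $0\leq r,s\leq1$. It is optimal if it maximizes $\int(\lambda-c)\ud\gamma$.
\end{definition}

This is the Lagrangian formulation of \citet{CM}. It is equivalent to UOT with entropy $\varphi(t)=\frac\lambda2|t-1|$. For a continuous $v:\supp\nu\to\R_+$, set
\[
v^c(x)=\max_{y\in\supp\nu}\big(\lambda-c(x,y)-v(y)\big),\qquad J(v)=\langle (v^c)_+,\mu\rangle+\langle v,\nu\rangle .
\]
The semi-dual $J$ attains its minimum, and $\min J=\max_\gamma\int(\lambda-c)\ud\gamma$. This is Kantorovich duality, after adding to each of $X$ and $Y$ an isolated point of mass one that can be matched to anything with zero gain.

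We work under the following condition, which involves only the domains.

\begin{assumption}\label{ass}
There is $D\in(0,\sqrt{2\lambda}]$ such that $\dist(X,Y)\geq D$ or $\diam Y+D\leq\sqrt{2\lambda}$.
\end{assumption}

The first alternative covers the separated setting of \citet{CM}. The second allows the supports to overlap. It describes outlier detection against clean reference data $\nu$ whose diameter is smaller than the cut-off distance $\sqrt{2\lambda}$.

\begin{lemma}\label{lem:exist}
The functional $J$ has a minimizer with values in $[0,\lambda-D^2/2]$.
\end{lemma}

\begin{proof}
Let $v$ be a minimizer. Both measures have mass one, so subtracting $\min v$ from $v$ does not increase $J$. We may thus assume that $v(y_0)=0$ for some $y_0$. Replacing $v$ by $\min(v,\lambda-D^2/2)$ adds terms $D^2/2-c(x,y)$ to the maximum defining $v^c$. Such a term is nonpositive if $|x-y|\geq D$, which always holds on $X$ under the first alternative. Under the second, if $|x-y|<D$, then
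\[
|x-y_0|^2-|x-y|^2\leq (D+\diam Y)^2-D^2\leq 2\lambda-D^2,
\]
so the new term is at most $\lambda-c(x,y_0)$. In both cases $(v^c)_+$ is unchanged on $X$, and $J$ does not increase.
\end{proof}

\begin{definition}[Active region]
A potential of $(\mu,\nu)$ is a function $u=v^c$, where $v$ is any minimizer as in Lemma~\ref{lem:exist}. Its active region is the union of open balls
\[
U=\{u>0\}=\bigcup_{y\in\supp\nu}B(y,\rho_y),\qquad \rho_y=\sqrt{2(\lambda-v(y))}\in[D,\sqrt{2\lambda}].
\]
\end{definition}

A potential is $2R$-Lipschitz on $B_R$. We associate with it the functions
\[
a=u_+,\qquad b(y)=\sup_{x\in\R^d}\big(\lambda-c(x,y)-a(x)\big).
\]
They map $\R^d$ to $[0,\lambda]$, the functions $a+q$ and $b+q$ are convex, and $b\leq v$ on $\supp\nu$. Let $\gamma$ be an optimal plan. Complementary slackness gives
\begin{gather}
a(x)+b(y)\geq\lambda-c(x,y)\ \text{ on }\R^d\times\R^d,\ \text{ with equality $\gamma$-a.e.},\label{eq:opt1}\\
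r=1\text{ on }\{u>0\},\qquad r=0\text{ on }\{u<0\},\qquad s=1\text{ on }\{b>0\}.\label{eq:opt2}
\end{gather}
The middle statement holds because $0\leq a(x)=\lambda-c(x,y)-v(y)\leq u(x)$ for $\gamma$-a.e.\ $(x,y)$. We fix Borel versions of $r,s$, with values in $[0,1]$, for which \eqref{eq:opt2} holds everywhere. The objects attached to a second pair $(\mu',\nu')$ carry a prime.

\begin{lemma}[Margin]\label{lem:margin}
If $\mu\leq M$ and $u'$ is a potential of any pair $(\mu',\nu')$, then $\mu(|u'|\leq t)\lesssim t$ for all $t>0$.
\end{lemma}

\begin{proof}
Write $S^\rho$ for the open $\rho$-neighborhood of a set $S$. We use the classical inequality $|S^{k\rho}|\leq k^d|S^\rho|$ for $k\geq1$. For finite $S$, it follows by dilating each Voronoi cell about its center. The general case follows by monotone convergence along a countable dense subset.

We may assume $t\leq D^2/4$. The set $\{u'>t\}$ is a union of open balls with radii $((\rho'_y)^2-2t)^{1/2}\geq D/2$, so it equals $S^{D/2}$ for some bounded set $S$. The set $\{u'>-2t\}$ is obtained by increasing each radius by at most $6t/D$, so it lies in $S^{D/2+6t/D}$. Hence $\{|u'|\leq t\}$ has volume at most $\big((1+12t/D^2)^d-1\big)\,|B_{R+\sqrt{2\lambda}}|$.
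\end{proof}

In particular, if $\mu\leq M$, the first marginal of every optimal plan is the restriction of $\mu$ to $U$. The active region is then unique up to a $\mu$-null set, and the transported mass is $m(\mu,\nu)=\mu(U)$.

The potential, in contrast, is unstable. Let $X=X_1\cup X_2$ and $Y=Y_1\cup Y_2$ be unions of small balls, with $0<c\leq\lambda/2$ on $X_i\times Y_i$ and $c>\lambda$ on the other two products. If $\mu(X_1)<\nu(Y_1)$, then $v$ vanishes somewhere on $Y_1$, and so $u\geq\lambda/2$ on $X_1$. If $\mu(X_1)>\nu(Y_1)$, then $u\leq0$ somewhere on $X_1$, and so $u\leq\lambda/4$ on this small ball. The next estimate is insensitive to such jumps, because it only involves bounded functions of the potentials.

\begin{proposition}[Stability estimate]\label{prop:key}
Let $\Theta:\R\to[-1,1]$ be odd and nondecreasing, and let $F=\Theta(a'-a)$ and $G=\Theta(b'-b)$. Then $F(r'-r)\geq0$ everywhere, and
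\begin{equation}\label{eq:key}
\langle F(r'-r),\mu'\rangle\leq\langle Fr,\mu-\mu'\rangle+\langle Gs,\nu-\nu'\rangle .
\end{equation}
Suppose moreover that $\mu\leq M$ and that $\Theta(z)=\max(-1,\min(z/t,1))$ for some $t>0$. With $H=\one_{\{u<0\}}\Theta(u'_+)+\one_{\{u>t\}}\Theta(u'_-)$, we have
\begin{equation}\label{eq:key2}
\mu(U\sd U')\leq Ct+\langle H+Fr,\mu-\mu'\rangle+\langle Gs,\nu-\nu'\rangle .
\end{equation}
\end{proposition}

\begin{proof}
By \eqref{eq:opt1}, the sum $(a'-a)(x)+(b'-b)(y)$ is nonnegative $\gamma$-a.e.\ and nonpositive $\gamma'$-a.e. Since $\Theta$ is odd and nondecreasing, the same is true of $F(x)+G(y)$. Integrating gives
\[
\langle Fr',\mu'\rangle+\langle Gs',\nu'\rangle\leq0\leq\langle Fr,\mu\rangle+\langle Gs,\nu\rangle .
\]
Subtract $\langle Fr,\mu'\rangle+\langle Gs,\nu'\rangle$ from both ends. If $F>0$, then $a'>0$ and $r'=1$. If $F<0$, then $a>0$ and $r=1$. Thus $F(r'-r)\geq0$, and likewise $G(s'-s)\geq0$. Dropping the integral of the latter proves \eqref{eq:key}.

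For the second claim we check that $H\leq F(r'-r)$. If $u<0<u'$, both sides equal $\Theta(u')$. If $u>t$ and $u'<0$, the right side equals $1$. In all other cases $H=0$. Furthermore,
\[
\one_{U\sd U'}\leq H+\one_{\{|u|\leq t\}}+\one_{\{|u'|\leq t\}} .
\]
Integrate this against $\mu$, apply Lemma~\ref{lem:margin}, and bound $\langle H,\mu'\rangle$ by \eqref{eq:key}.
\end{proof}

With $\Theta=\operatorname{sign}$, inequality \eqref{eq:key} handles a small mass moved arbitrarily far. We next handle all the mass moved by a small distance. The argument compares gradients to a duality gap at the price of integrated second differences; a related estimate for balanced maps is used by \citet{WW}.

\begin{lemma}\label{lem:winf}
Let $\mu,\nu\leq M$, and suppose that $W_\infty(\mu,\mu')$ and $W_\infty(\nu,\nu')$ are at most $\epsilon\leq1$. Then
\[
\int_{\{u<0\}}u'_+\ud\mu+\int_{\{u'<0\}}u_+\ud\mu'\lesssim\epsilon^2 .
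\]
\end{lemma}

\begin{proof}
Let $E=\langle a'-a,\mu\rangle+\langle b'-b,\nu\rangle$ and $E'=\langle a-a',\mu'\rangle+\langle b-b',\nu'\rangle$. Put $\Sigma(x,y)=a'(x)+b'(y)+c(x,y)-\lambda\geq0$. By \eqref{eq:opt1} and \eqref{eq:opt2},
\begin{equation}\label{eq:gap}
E=\int\Sigma\ud\gamma+\langle a'(1-r),\mu\rangle+\langle b'(1-s),\nu\rangle\geq\int_{\{u<0\}}u'_+\ud\mu .
\end{equation}
The symmetric bound holds for $E'$, so it suffices to show that $E+E'\lesssim\epsilon^2$.

For $f\in\{a,a',b,b'\}$ and a point $x$ where $f$ is differentiable, set
\[
\omega_f(x)=\sup_{|\xi|\leq4\epsilon}|f(x+\xi)-f(x)-\nabla f(x)\cdot\xi| .
\]
Let $z=f+q$ and $\rho=4\sqrt d\,\epsilon$. The first-order Taylor remainder of $z$ is nonnegative and convex in $\xi$, and $B_{4\epsilon}$ lies in the convex hull of the points $\pm\rho e_k$. Therefore
\[
\omega_f(x)\leq8\epsilon^2+\sum_{k=1}^d\big(z(x+\rho e_k)+z(x-\rho e_k)-2z(x)\big).
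\]
On a segment in direction $e_k$, the integral of the $k$-th summand telescopes to at most $2L\rho^2$, where $L$ is a local Lipschitz constant of $z$. We have $L\lesssim1$, since $z$ is convex and $q\leq z\leq q+\lambda$. Hence $\int_{B_R}\omega_f\ud x\lesssim\epsilon^2$.

For $\gamma$-a.e.\ $(x,y)$, both $a$ and $a'$ are differentiable at $x$, and $x$ minimizes $a+c(\cdot,y)$ on $\R^d$. Thus $\nabla_x\Sigma(x,y)=\nabla(a'-a)(x)$. Since $\Sigma(x+\xi,y)\geq0$ for all $|\xi|\leq4\epsilon$, we get
\[
4\epsilon|\nabla(a'-a)(x)|\leq\Sigma(x,y)+\omega_{a'}(x)+8\epsilon^2 .
\]
For $(1-r)\mu$-a.e.\ $x$ we have $a(x)=0$, and hence $\nabla a(x)=0$. Since $a'\geq0$, the same argument gives $4\epsilon|\nabla(a'-a)(x)|\leq a'(x)+\omega_{a'}(x)$. We integrate these two bounds and use \eqref{eq:gap} and $\mu\leq M$ to obtain
\[
4\epsilon\|\nabla(a'-a)\|_{L^1(\mu)}\leq E+C\epsilon^2 .
\]
A coupling of $\mu$ and $\mu'$ with displacement at most $\epsilon$ now yields
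\[
\langle a'-a,\mu-\mu'\rangle\leq\epsilon\|\nabla(a'-a)\|_{L^1(\mu)}+\langle\omega_a+\omega_{a'},\mu\rangle\leq E/4+C\epsilon^2 .
\]
As $\nu\leq M$, the same bound holds for $\langle b'-b,\nu-\nu'\rangle$. These two pairings add up to $E+E'$, so $E/2+E'\lesssim\epsilon^2$.
\end{proof}

\begin{theorem}[Lipschitz stability]\label{thm:stab}
Under Assumption~\ref{ass}, let $\mu,\nu\leq M$, and let $\mu',\nu'$ be arbitrary probability measures on $X,Y$. Then
\[
\mu(U\sd U')\lesssim d_P(\mu,\mu')+d_P(\nu,\nu') .
\]
\end{theorem}

\begin{proof}
We may assume that both distances are smaller than some $\epsilon\leq1$, and it is enough to bound the left side by $C\epsilon$. Take a coupling $(Z,Z')$ of $\mu,\mu'$ with $\mathbb{P}(|Z-Z'|>\epsilon)\leq\epsilon$. Let $Z''=Z'$ if $|Z-Z'|\leq\epsilon$, and $Z''=Z$ otherwise. Its law $\mu''$ is within $\epsilon$ of $\mu$ in $W_\infty$, and within $\epsilon$ of $\mu'$ in total variation. Define $\nu''$ in the same way, and let $u''$ be a potential of $(\mu'',\nu'')$.

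Lemma~\ref{lem:winf} and Markov's inequality give
\[
\mathbb{P}\big(u(Z)<0,\ u''(Z)>\epsilon\big)+\mathbb{P}\big(u''(Z'')<0,\ u(Z'')>\epsilon\big)\lesssim\epsilon .
\]
Inequality \eqref{eq:key} for the pairs $(\mu'',\nu'')$ and $(\mu',\nu')$, with $\Theta=\operatorname{sign}$, gives
\[
\mathbb{P}\big(u'(Z')u''(Z')<0\big)\leq4\epsilon .
\]
By Lemma~\ref{lem:margin}, outside an event of probability $C\epsilon$, we have $|Z-Z'|\leq\epsilon$, and $|u|,|u'|,|u''|$ all exceed $(2R+1)\epsilon$ at $Z$. Each of the three potentials then has the same sign at $Z$ and at $Z'=Z''$, with absolute value larger than $\epsilon$. If in addition $Z\in U\sd U'$, the sign of $u''$ differs from that of $u$ or from that of $u'$. One of the three events above must then occur.
\end{proof}

The linear dependence cannot be improved: translating both measures translates the active region. No lower bound on the densities is needed, and the supports may have any shape.

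\section{Estimation of the active region}

We now observe $n$ independent samples from each of $\mu$ and $\nu$, with empirical measures $\hat\mu$ and $\hat\nu$.

\begin{definition}[Empirical active region]
Let $\hat u$ be any potential of $(\hat\mu,\hat\nu)$, chosen measurably. The empirical active region is $\hat U=\{\hat u>0\}$.
\end{definition}

Thus $\hat U$ is a union of balls centered at the target samples, and the radii are obtained by solving a linear program. The loss $\mu(U\sd\hat U)$ is the probability that a new source point is wrongly kept or wrongly discarded.

\subsection{Generic case}

Let $\mathcal C$ be the set of potentials of all pairs of probability measures on $X,Y$. Let $\mathcal H(\epsilon)$ be the logarithm of the smallest size of an $\epsilon$-net of $\mathcal C$, for the uniform norm on $B_{R+\sqrt{2\lambda}}$.

\begin{proposition}\label{prop:entropy}
Under Assumption~\ref{ass}, if $\mu\leq M$, then for all $t,\delta\in(0,1]$,
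\[
\E\,\mu(U\sd\hat U)\lesssim t+\delta+\frac1{\sqrt n}\int_\delta^1\sqrt{1+\mathcal H(t\epsilon)}\ud\epsilon .
\]
\end{proposition}

\begin{proof}
Apply \eqref{eq:key2} with $(\mu',\nu')=(\hat\mu,\hat\nu)$, and bound each pairing by its supremum over $u'\in\mathcal C$. The functions $u,a,b,r,s$ are deterministic. The value of $H+Fr$ at $x$ is a $(1/t)$-Lipschitz function of $u'(x)$, with values in $[-1,1]$. The function $a'$ vanishes outside $B_{R+\sqrt{2\lambda}}$, so the map $u'\mapsto b'$ is $1$-Lipschitz for the uniform norms, and $u'\mapsto Gs$ is $(1/t)$-Lipschitz. Both classes of functions are therefore bounded by $1$ and have metric entropy at most $\mathcal H(t\epsilon)$ at scale $\epsilon$.

It remains to apply the truncated Dudley bound \citep[Theorem~16, with symmetrization]{LB}. For a class $\mathcal F$ bounded by $1$, with uniform covering numbers $\mathcal N$, it states that
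\[
\E\sup_{f\in\mathcal F}|\langle f,\mu-\hat\mu\rangle|\lesssim\delta+\frac1{\sqrt n}\int_\delta^1\sqrt{1+\log \mathcal N(\epsilon)}\ud\epsilon . \qedhere
\]
\end{proof}

\begin{theorem}\label{thm:upper}
Under Assumption~\ref{ass}, for every $\mu\leq M$, every $\nu$ and every $n\geq2$,
\[
\E\,\mu(U\sd\hat U)\lesssim
\begin{cases}
n^{-2/(d+4)}&\text{if }d\leq3,\\
n^{-1/4}\sqrt{\log n}&\text{if }d=4,\\
n^{-1/d}&\text{if }d\geq5.
\end{cases}
\]
\end{theorem}

\begin{proof}
For $u'\in\mathcal C$, the function $u'+q$ is convex, $R$-Lipschitz and uniformly bounded on bounded sets. By \citet{Bro}, such functions have metric entropy $O(\epsilon^{-d/2})$ in the uniform norm. Proposition~\ref{prop:entropy} with $\delta=t$ then gives the bound
\[
t+n^{-1/2}\,t^{-d/4}\int_t^1\epsilon^{-d/4}\ud\epsilon .
\]
The integral is $O(1)$ if $d\leq3$, equals $\log(1/t)$ if $d=4$, and is $O(t^{1-d/4})$ if $d\geq5$. In each case, take $t$ equal to the announced rate.
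\end{proof}

The clipping height $t$ appears only in the proof, and the estimator does not depend on it.

\subsection{Regular case}

When the densities are also bounded below, Theorem~\ref{thm:stab} gives faster rates in dimensions two and three.

\begin{corollary}\label{cor:reg}
Under Assumption~\ref{ass}, let $X,Y$ be convex bodies, and let $\mu,\nu$ have densities in $[1/M,M]$ on them. Then, with a constant that also depends on $X$ and $Y$,
\[
\E\,\mu(U\sd\hat U)\lesssim\epsilon_n:=
\begin{cases}
(\log n)^{3/4}\,n^{-1/2}&\text{if }d=2,\\
(\log n)^{1/d}\,n^{-1/d}&\text{if }d\geq3.
\end{cases}
\]
If an adversary replaces a fraction $\epsilon$ of each sample by arbitrary points of $X$ and $Y$ respectively, the bound becomes $\epsilon_n+\epsilon$.
\end{corollary}

\begin{proof}
For a density bounded above and below on a bounded connected Lipschitz domain, $W_\infty(\mu,\hat\mu)\lesssim\epsilon_n$ with probability $1-O(1/n)$ \citep[Theorem~1.1]{GTS}. The same holds for $\nu$. On this event, the corrupted empirical measures are within $C\epsilon_n+\epsilon$ of $\mu$ and $\nu$ for $d_P$. Apply Theorem~\ref{thm:stab}.
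\end{proof}

\paragraph{Prescribed mass}
When $\dist(X,Y)\geq D$, these upper bounds also hold if the second problem is solved with the mass $m=m(\mu,\nu)\in(0,1)$ prescribed in place of $\lambda$. It then has its own multiplier $\lambda'$, which lies in $[D^2/2,2R^2]$ because some mass is transported and some is discarded. In Proposition~\ref{prop:key}, take $G=\Theta(b'-b-\lambda'+\lambda)+\Theta(\lambda'-\lambda)$. This is a nondecreasing function of $b'-b$ that vanishes at zero, and the added constant has the same integral against $\gamma$ and $\gamma'$. In Lemma~\ref{lem:winf}, subtract $(\lambda'-\lambda)m$ from $E$ and add it to $E'$. The extra parameter $\lambda'$ does not change the entropy exponent, and the rest of the proofs is the same.

\subsection{Lower bounds}

From now on,
\begin{equation}\label{eq:boxes}
X=[-1,0]\times[0,1]^{d-1},\qquad Y=[1,2]\times[0,1]^{d-1},\qquad\lambda=15/8 .
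\end{equation}
Assumption~\ref{ass} holds with $D=1$, and other values of $\lambda$ are reached by dilation. For uniform marginals, the half $\{x_1>-1/2\}$ of $X$ is translated by $\frac32e_1$. Both of our constructions add microscopic structure to this picture.

Let $n$ be large, and let $K=2\lceil\log_2n\rceil+2$. Draw $k$ from the binomial law with parameters $(K,1/2)$. Let $\pi_+$ and $\pi_-$ be the laws of $2k/K-1$ given that $k$ is even and odd, respectively. Since $\sum_k(-1)^k\binom Kk k^j=0$ for $j<K$, these laws have the same moments of order less than $K$.

\begin{lemma}\label{lem:priors}
Fix $\mu$, $\nu_0$ and $\eta\leq1$. Let $(Y_\beta)$ be at most $n^2$ disjoint subsets of $Y$, called blocks, with $n\eta^2\nu_0(Y_\beta)\leq1$. Let $g_\beta$ vanish outside $Y_\beta$ and satisfy $|g_\beta|\leq\eta$ and $\langle g_\beta,\nu_0\rangle=0$. Set
\[
\nu_\theta=\Big(1+\sum_\beta\theta_\beta g_\beta\Big)\nu_0 ,
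\]
and consider the two priors under which the $\theta_\beta$ are independent with law $\pi_+$, respectively $\pi_-$. Suppose that $m(\mu,\nu_\theta)\geq m_*+\sigma$ with probability at least $7/8$ under one prior, and that $m(\mu,\nu_\theta)\leq m_*-\sigma$ with probability at least $7/8$ under the other. Then every estimator $\tilde m$ satisfies $\sup_\theta\E|\tilde m-m(\mu,\nu_\theta)|\geq\sigma/4$.
\end{lemma}

\begin{proof}
The law of the source sample does not depend on $\theta$. Neither does the law of the labels recording the block, if any, of each target sample. Given these labels, the blocks are independent under both priors. Suppose that block $\beta$ contains the samples $y_1,\dots,y_{n_\beta}$. With respect to the product of copies of $\nu_0(\cdot\mid Y_\beta)$, their densities under the two priors differ by
\[
\sum_{I\subset\{1,\dots,n_\beta\}}\Big(\int\theta^{|I|}\ud(\pi_+-\pi_-)\Big)\prod_{i\in I}g_\beta(y_i).
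\]
The terms are orthogonal in $L^2$, and they vanish for $|I|<K$. The total variation distance in this block is thus at most $\big(\sum_{j\geq K}\binom{n_\beta}j\eta^{2j}\big)^{1/2}$. We have $\E\binom{n_\beta}j\leq(n\nu_0(Y_\beta))^j/j!$, so the expectation of this bound is at most $(\sum_{j\geq K}1/j!)^{1/2}\leq2^{-K}$.

Summing over the blocks, the two laws of the data are within $n^22^{-K}\leq1/4$ in total variation. The two error probabilities of the test comparing $\tilde m$ with $m_*$ therefore add up to at least $3/4$. Hence $|\tilde m-m|\geq\sigma$ with probability at least $\frac12(\frac34-\frac14)=\frac14$ under one of the priors.
\end{proof}

In the first construction, the marginal cost of transporting more mass is a sum over about $1/h$ cells of length $2h$. We design the source so that each cell contributes the same amount, of order $h^2$ up to logarithms, with a sign given by the hidden parity.

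\begin{proposition}\label{prop:series}
For large $n$, there is a source $\mu$ with density in $[1/2,2]$ on $X$ such that every estimator satisfies
\[
\sup_\nu\E|\tilde m-m(\mu,\nu)|\gtrsim n^{-1/d}(\log n)^{-6},
\]
where the supremum is over targets with density in $[1/2,2]$ on $Y$.
\end{proposition}

\begin{proof}
\textbf{One cell.}
Let $\chi$ be the $2$-periodic function equal to $\min(\tau,1-\tau)$ on $[0,1]$ and satisfying $\chi(\tau+1)=-\chi(\tau)$. For $\vartheta\in[1/4,1/2]$, the map $\tau\mapsto\tau+\vartheta\chi(\tau)$ is increasing and fixes the integers. For $Q\in C_c^\infty(0,1)$, a change of variables on each half of $[0,1]$ gives
\[
\Psi(\vartheta):=-\int_0^1Q'\big(\tau+\vartheta\chi(\tau)\big)\ud\tau=\frac{2\vartheta}{1-\vartheta^2}\,Q\Big(\frac{1+\vartheta}2\Big).
\]
Let $\vartheta_k=\frac14+\frac k{4K}$ for $0\leq k\leq K$. The points $(1+\vartheta_k)/2$ are $1/(8K)$ apart. Taking for $Q$ a sum of disjoint bumps centered at these points, we can arrange that
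\begin{equation}\label{eq:parity}
|Q''|\leq1/2,\qquad\Psi(\vartheta_k)=(-1)^k\kappa\ \text{ for all }k,\qquad\kappa\asymp K^{-2}.
\end{equation}
Let $P$ be the $2$-periodic function equal to $Q'$ on $[0,1]$ and to $0$ on $[1,2]$.

\smallskip\noindent\textbf{The measures.}
Let $\ell=1/\lceil n^{1/d}\rceil$. Choose $h\asymp\kappa^2\ell$ such that $1/h$ is a multiple of $4$ and $h\leq\kappa^2\ell/(6000\,d)$. The source is the product of the uniform law on $[0,1]^{d-1}$ with the law on $[-1,0]$ whose quantile function is
\[
\xi(s)=s-1+hP(s/h).
\]
Its density lies in $[2/3,2]$. Partition $[0,1]^{d-1}$ into cubes $T$ of side $\ell$, and call $\R\times T$ a tube. The blocks are the cells $[1+2jh,1+2(j+1)h)\times T$. On the cell $\beta$, the target has density
\[
1+\vartheta_\beta\,\chi'\big((y_1-1)/h\big),\qquad\vartheta_\beta=(3+\theta_\beta)/8 .
\]
This density lies in $[1/2,3/2]$. Each cell has mass $2h\ell^{d-1}\leq1/n$, and there are $O(nK^4)$ cells, so the family has the form required by Lemma~\ref{lem:priors} with $\eta=1$. Fix any $\theta$ in the support of the prior $\pi_\pm$. By \eqref{eq:parity}, $\Psi(\vartheta_\beta)=\pm\kappa$ in every cell. Put
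\[
\delta=\kappa h/4,\qquad\lambda_\pm=\lambda\pm\delta .
\]

\smallskip\noindent\textbf{The problem in one tube.}
Let $\Gamma_T$ be the distribution function of $y_1$ conditionally on the tube $T$, so that $\Gamma_T(1+h\tau)=h(\tau+\vartheta_\beta\chi(\tau))$ in the cell $\beta$. Send the rightmost mass $z$ of the source monotonically onto the leftmost mass $z$ of the target. The cost is
\[
V_T(z)=\int_{1-z}^1c\big(\xi(s),\Gamma_T^{-1}(s-1+z)\big)\ud s ,
\]
and its derivative is
\[
V_T'(z)=c\big(\xi(1-z),1\big)+\int_1^{\Gamma_T^{-1}(z)}\big(y-\xi(\Gamma_T(y)+1-z)\big)\ud y .
\]
As $\xi$ is $\frac32$-Lipschitz and $\Gamma_T^{-1}$ is $2$-Lipschitz, $V_T'$ is $11$-Lipschitz.

For $z=1/2$, the point $y\in[1,3/2]$ is matched with $S_T(y)=\xi(\Gamma_T(y)+1/2)\in[-1/2,0]$. Writing $y=1+h\tau$, we have
\[
y-S_T(y)=\tfrac32-h\vartheta_\beta\chi(\tau)-hP\big(\tau+\vartheta_\beta\chi(\tau)\big).
\]
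Since $\chi$ has mean zero, the integral of this function over any cell is $3h+h^2\Psi(\vartheta_\beta)=3h\pm\kappa h^2$. Define $v_T(y)=\int_y^{3/2}(y'-S_T(y'))\ud y'$ on $[1,3/2]$, and $v_T=0$ on $[3/2,2]$. There are $1/(4h)$ cells in $[1,3/2]$, so
\begin{equation}\label{eq:marginal}
v_T(1)=\tfrac34\pm\delta,\qquad V_T'(1/2)=\tfrac98+v_T(1)=\lambda_\pm .
\end{equation}
The functions $v_T$ of different tubes agree at the ends of the cells, and their derivatives differ by at most $h$. Hence
\begin{equation}\label{eq:close}
\|v_T-v_{T'}\|_\infty\leq2h^2 .
\end{equation}

For $x\in[-1,0]$, let $u_T(x)=\max_{y\in[1,2]}(\lambda_\pm-c(x,y)-v_T(y))$. The derivative in $y$ of the expression being maximized is $x-S_T(y)$ on $[1,3/2]$, and it is negative beyond. For $x\geq-1/2$, the maximum is therefore attained at the point matched with $x$. The function $u_T$ is increasing, and it vanishes at $-1/2$ by \eqref{eq:marginal}. Thus $(u_T)_+$ and $v_T$ vanish on the discarded parts of the two one-dimensional laws, and their integrals against these laws add up to $\lambda_\pm/2-V_T(1/2)$.

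\smallskip\noindent\textbf{Gluing the tubes.}
Let $\gamma$ be an optimal plan for the $d$-dimensional problem with parameter $\lambda$, and let $m$ be its mass. Let $V$ be the average of the $V_T$. Compare $\gamma$ with the plan that stays in each tube and uses $z=\frac12\mp\frac\delta{11}$. By \eqref{eq:marginal} and the Lipschitz bound on $V'$,
\begin{equation}\label{eq:primal}
\lambda m-\int c\ud\gamma\geq\frac\lambda2-V(1/2)+\frac{\delta^2}{22}.
\end{equation}
For a bound in the other direction, set $\bar b(y)=v_T(y_1)$ and $\bar a(x)=(u_T)_+(x_1)$ on the tube $T$. Then add $2h^2$ to $\bar a$ at the points within $2h$ of the boundary of their tube. These points have $\mu$-mass at most $4dh/\ell$. We claim that $\bar a(x)+\bar b(y)\geq\lambda_\pm-c(x,y)$ on $X\times Y$. This is clear if $x$ and $y$ lie in the same tube. Otherwise, the loss \eqref{eq:close} is covered either by the added term or by the transverse cost, which is then at least $2h^2$. Since $\bar a,\bar b\geq0$, it follows that
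\begin{equation}\label{eq:dual}
\lambda_\pm m-\int c\ud\gamma\leq\frac{\lambda_\pm}2-V(1/2)+\frac{8dh^3}\ell .
\end{equation}
Our choice of $h$ makes the last term at most $\delta^2/44$. Subtracting \eqref{eq:dual} from \eqref{eq:primal} gives $\mp(m-\frac12)\geq\delta/44$. Lemma~\ref{lem:priors} applies with $m_*=1/2$ and $\sigma=\delta/44\asymp K^{-6}n^{-1/d}$.
\end{proof}

In dimensions two and three, gaps in the source allow a stronger effect. They act as valves, which route the positive and negative fluctuations of the target into different channels. The fluctuations then add up in absolute value.

\begin{proposition}\label{prop:parallel}
For large $n$, there is a source $\mu\leq4$ on $X$ such that every estimator satisfies
\[
\sup_\nu\E|\tilde m-m(\mu,\nu)|\gtrsim n^{-2/(d+4)}(\log n)^{-2},
\]
where the supremum is over finitely supported targets on $Y$.
\end{proposition}

\begin{proof}
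\textbf{The source.}
Let $N=6\lceil n^{1/(d+4)}\rceil$, $h=1/(2N)$ and $A=(h/2)^{d-1}$. Consider the grid of nodes
\[
p=(-\tfrac12+jh,\,k_2h,\dots,k_dh),\qquad0\leq j\leq N,\quad1\leq k_2,\dots,k_d\leq N .
\]
A row is obtained by fixing $k_2,\dots,k_d$, and its nodes are indexed by $j$. Group the rows into disjoint triples with consecutive values of $k_2$. We call the rows of a triple the supply, middle and drain rows, in increasing order of $k_2$. All cubes below have side $h/2$ and are parallel to the axes. In each triple, $\mu$ is the Lebesgue measure on the following pieces:
\begin{itemize}
\item an \emph{inlet}: the cube centered at node $0$ of the supply row;
\item \emph{conductors}: the cubes centered at the midpoints of the edges $(j-1,j)$, for $1\leq j\leq N-1$ in the supply row and for $1\leq j\leq N$ in the drain row;
\item \emph{valves}: for $1\leq j\leq N-2$, and for each of the two edges joining node $j$ of the middle row to node $j$ of the other two rows, the part $\{x_2<z_2-h/32\}$ of the cube centered at the midpoint $z$ of the edge.
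\end{itemize}
These pieces have disjoint interiors, and their total volume is less than $1/2$. The remaining mass is spread uniformly on $[-1,-\frac34]\times[0,1]^{d-1}$.

\smallskip\noindent\textbf{A family of plans.}
Given weights $\psi_p$ with $|\psi_p|\leq h^2/10$, set $y_p=p+\frac32e_1$ and $v(y_p)=-\frac32p_1-\psi_p$. Then
\[
u_p(x):=\lambda-c(x,y_p)-v(y_p)=\tfrac32\big(x_1+\tfrac12\big)-q(x-p)+\psi_p .
\]
Let $\gamma^\psi$ be the plan that sends $x$ to the point $y_p$ maximizing $u_p(x)$ if this maximum is positive, and discards $x$ otherwise. For small $h$, the maximum is positive on conductors and valves, where $x_1+\frac12\geq h/4$. It is negative for $x_1\leq-\frac34$.

Let $x$ lie in a piece, and suppose that a node $p$ differs from $x$ by at least $3h/4$ in some coordinate. Moving $p$ one step toward $x$ in that coordinate keeps it in the grid and lowers $q(x-p)$ by at least $h^2/4$. This exceeds the oscillation of $\psi$, so $p$ is not a maximizer. Consequently, an inlet serves only its central node, and a conductor or valve serves only the two ends of its edge.

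On an edge from $p$ to $p'=p+he_i$ with midpoint $z$, we have $u_{p'}(x)-u_p(x)=\psi_{p'}-\psi_p+h(x_i-z_i)$. Compared with $\psi=0$, the edge thus transfers from $y_p$ to $y_{p'}$ the mass
\begin{equation}\label{eq:laws}
\frac Ah(\psi_{p'}-\psi_p)\ \text{ for a conductor},\qquad
\frac Ah\Big(\psi_{p'}-\psi_p-\frac{h^2}{32}\Big)_+\ \text{ for a valve}.
\end{equation}
On an inlet centered at $p$, we have $1\leq\partial_1u_p\leq2$, and $u_p$ has opposite signs on the two faces orthogonal to $e_1$. The additional mass that the inlet sends to $y_p$ is therefore a continuous function of $\psi_p\in[0,h^2/10]$, which vanishes at $0$ and is at least $A\psi_p/2$.

\smallskip\noindent\textbf{The targets.}
To define $\nu_0$, start from the second marginal of $\gamma^0$, add a mass $Ah$ at the last node of each drain row, and put the remaining mass at $2e_1$. We set $v(2e_1)=0$; this point plays no role, since $c(\cdot,2e_1)>\lambda$ on $X$. Each middle node with $1\leq j\leq N-2$ has mass $w=7Ah/32$. Group these nodes into consecutive pairs, which are our blocks. Their number is $B\asymp h^{-d}$. Let $g_\beta$ equal $\eta$ and $-\eta$ on the two atoms of the block $\beta$, with $\eta=h^2/32$. Since $2n\eta^2w\leq nh^{d+4}\leq1$, the family $\nu_\theta$ has the form required by Lemma~\ref{lem:priors}.

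\smallskip\noindent\textbf{The optimal plan.}
Fix $\theta$ and a triple of rows. Let $\zeta_j$ be the mass that $\nu_\theta-\nu_0$ puts at its middle node $j$, so that $|\zeta_j|\leq\eta Ah/4$. We look for weights that produce the following transfers:
\begin{itemize}
\item the inlet provides the additional mass $\sum_k(\zeta_k)_+$, and the conductor $(j-1,j)$ of the supply row transfers $\sum_{k\geq j}(\zeta_k)_+$;
\item at index $j$, the valve from the supply row to the middle row transfers $(\zeta_j)_+$, and the valve from the middle row to the drain row transfers $(\zeta_j)_-$;
\item the conductor $(j-1,j)$ of the drain row transfers $\sum_{k<j}(\zeta_k)_-$.
\end{itemize}
Each of these sums is at most $\eta A/8$. The inlet thus requires a weight in $[0,\eta/4]$. Give weight $0$ to the last node of the drain row. By \eqref{eq:laws}, the conductors determine the other weights of these two rows, with a total variation of at most $\eta/16$ along each row. All these weights are at most $h^2/64$ in absolute value.

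Write $\psi^{\rm s}_j$ and $\psi^{\rm d}_j$ for the weights of the supply and drain rows. Give the middle node $j$ the weight
\[
\psi^{\rm s}_j+\frac{h^2}{32}+\frac{h\zeta_j}A\ \text{ if }\zeta_j>0,\qquad
\psi^{\rm d}_j-\frac{h^2}{32}+\frac{h\zeta_j}A\ \text{ if }\zeta_j<0,
\]
and give all remaining nodes the weight $0$. By \eqref{eq:laws}, each valve then transfers the prescribed mass. Moreover, $|\psi|\leq h^2/16$ everywhere.

Under $\gamma^\psi$, every atom $y_p$ receives exactly its $\nu_\theta$-mass, except the last atom of each drain row. That atom receives no more than its mass, because $\eta A/8\leq Ah$, and $v$ vanishes there. We also have $v\geq0$ at every atom. Hence $\gamma^\psi$ is a plan for $(\mu,\nu_\theta)$ with $\int(\lambda-c)\ud\gamma^\psi=J(v)$, so it is optimal. Its mass is
\[
m(\mu,\nu_\theta)=m(\mu,\nu_0)+\eta w\sum_\beta|\theta_\beta| .
\]

\smallskip\noindent\textbf{Separation of the priors.}
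The centered second difference of $k\mapsto|k-K/2|$ equals $2$ at $K/2$ and vanishes elsewhere. Summing by parts twice,
\[
\Big|\int|\theta|\ud(\pi_+-\pi_-)\Big|=\frac2K\,2^{2-K}\binom{K-2}{K/2-1}\geq\frac2{K^2}.
\]
Under each prior, $B^{-1}\sum_\beta|\theta_\beta|$ has variance at most $1/B=o(K^{-4})$. By Chebyshev's inequality, Lemma~\ref{lem:priors} applies with $\sigma=\eta wB/(2K^2)\asymp h^2K^{-2}$.
\end{proof}

\begin{theorem}[Minimax rates]\label{thm:minimax}
Consider the setting \eqref{eq:boxes} with $M\geq4$. Let $\mathcal P$ be the set of pairs $(\mu,\nu)$ with $\mu\leq M$, and let $\mathcal P_{\rm reg}$ be the set of pairs with both densities in $[1/M,M]$. Up to factors polynomial in $\log n$,
\[
\inf_{\tilde U}\sup_{\mathcal P}\E\,\mu(U\sd\tilde U)\asymp n^{-\min\{\frac2{d+4},\frac1d\}},\qquad
\inf_{\tilde U}\sup_{\mathcal P_{\rm reg}}\E\,\mu(U\sd\tilde U)\asymp n^{-\frac1d},
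\]
and $\hat U$ attains both rates. The minimax rates for estimating the transported mass $m(\mu,\nu)$ in absolute error are the same. None of these rates changes if $\mu$ is known.
\end{theorem}

\begin{proof}
The upper bounds for $U$ are Theorem~\ref{thm:upper} and Corollary~\ref{cor:reg}. To estimate $m=\mu(U)$, compute $\hat U$ on half of the data, and take the frequency of $\hat U$ among the other source samples. This adds an error of order $n^{-1/2}$.

The lower bounds for $m$ follow from Propositions~\ref{prop:series} and~\ref{prop:parallel}, since $\mathcal P_{\rm reg}\subset\mathcal P$. In both constructions $\mu$ is fixed. Any estimator $\tilde U$ therefore yields an estimator $\mu(\tilde U)$ of $m$, whose error is at most $\mu(U\sd\tilde U)$.
\end{proof}

We close by comparing these rates with those of \citet{VV22}. With $\alpha=d/2$, the squares of our generic rates are $n^{-2/(2+\alpha)}$ for $\alpha<2$ and $n^{-1/\alpha}$ for $\alpha>2$. These are the two regimes of their upper bounds for potentials, the first of which required $\varphi^*$ to be strongly convex. For the active region, both regimes persist with a piecewise affine $\varphi^*$, and Theorem~\ref{thm:minimax} shows that no estimator can remove the transition at $d=4$. In particular, the exponent is governed by the entropy of convex functions of $d$ variables, although the free boundary has dimension $d-1$. We have not determined the exact logarithmic factors. Nor do we treat densities with a prescribed H\"older norm: our lower bounds use oscillating measures, and faster rates should hold under such an assumption.

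\end{document}
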